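# Complexity of Annealed Inference in Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference in Latent Dirichlet Allocation (LDA) when the posterior over word assignments is raised to a power β. For Dirichlet parameter α ≥ 1, sampling (β = 1) is known to be easy and maximization (β = ∞) is known to be NP-hard. We determine the best error achievable in polynomial time at every β in between, for all α > 0 and documents that are long relative to the number of topics. First, we give a sampler whose Kullback–Leibler error per word is arbitrarily close to a constant g(β) > 0, defined by an extremal problem for Poisson processes. Next, we show that achieving any smaller constant is NP-hard. The same constant governs estimation of the log partition function. Finally, we show that for α ≥ 1 and β < 1 the collapsed Gibbs sampler relaxes within 1/(1 − β) sweeps on every document. For these priors, the Bayesian posterior therefore lies exactly at the lowest temperature that permits efficient sampling.

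## 1 Introduction

Latent Dirichlet Allocation [Blei et al., 2003] explains a document by assigning a topic to each of its words. One may ask either for a random assignment from the posterior or for the most probable one. Sontag and Roy [2011] found that these tasks differ in complexity. Finding the maximum a posteriori (MAP) assignment is NP-hard for every Dirichlet parameter α. Yet when α ≥ 1 the posterior of the topic distribution is log-concave, and so assignments can be sampled in polynomial time.

The usual route from sampling to maximization is annealing, which raises the posterior to a power β and gradually increases β [Geman and Geman, 1984]. Tempered objectives are also used in EM and in variational inference [Ueda and Nakano, 1998; Mandt et al., 2016]. The two results above imply that annealing in LDA must break down somewhere. Where does this happen, and how much accuracy must be given up beyond that point?

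Earlier work gives a quantitative answer at the far end. For topics that are uniform on sets of equal size, MAP inference is essentially minimum entropy set cover [Halperin and Karp, 2005], whose optimal additive error is one nat per element [Cardinal et al., 2008]. We know of no corresponding result for 1 < β < ∞.

We show that the breakdown occurs as soon as β exceeds 1. On long documents, the optimal error in nats per word is

$$g(\beta)=-\sup\ \mathbb E\log\sum_j u_j^{\beta},$$

where the supremum is over Poisson point processes $\{u_j\}$ on $(0,\infty)$ with $\mathbb E\sum_j u_j=1$. This function leaves zero with infinite slope, since $g(1+h)\sim h\log(1/h)$. At the other end $g(\beta)/\beta\to1$, which matches the one-nat threshold. The optimal algorithm treats the topic proportions as compound Poisson variables and optimizes their intensities, a problem that turns out to be concave.

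## 2 Tempered inference of word assignments

There are $T$ known topics and one document $\mathbf w=(w_1,\dots,w_N)$. The model draws $\theta\sim\mathrm{Dir}(\alpha,\dots,\alpha)$, draws each $z_i$ from $\theta$, and draws $w_i$ from topic $z_i$. The input is the rational matrix $\psi_{it}=\Pr(w_i\mid z_i=t)$, which we assume has no zero row. The *tempered posterior* at inverse temperature $\beta>0$ is

$$\mu_\beta(z)=\frac{\Pr(z,\mathbf w)^\beta}{Z_\beta},\qquad Z_\beta=\sum_z\Pr(z,\mathbf w)^\beta .$$

The parameters $\alpha,\beta$ and the accuracy $\epsilon$ are fixed positive rationals. Implied constants and the exponents of running times may depend on them. Logarithms are natural. We write

$$r=\frac TN\log\Big(2+\frac NT\Big),$$

which tends to zero whenever $N/T\to\infty$.

### 2.1 Long documents lead to optimization over the simplex

For a topic distribution $\theta$, define

$$F(\theta)=\frac1N\sum_{i=1}^N\log\sum_{t=1}^T(\theta_t\psi_{it})^\beta,\qquad F^*=\max_\theta F(\theta).$$

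This is the objective of deterministic annealing EM [Ueda and Nakano, 1998]. When $F(\theta)$ is finite, let $q_\theta$ be the product distribution

$$q_\theta(z)=e^{-NF(\theta)}\prod_i(\theta_{z_i}\psi_{iz_i})^\beta .$$

Let $n_t$ count the words that $z$ assigns to topic $t$, and let $\hat\theta(z)=(n_1,\dots,n_T)/N$. The following lemma is an application of the method of types.

**Lemma 1.** *There is $\Delta=O(r)$ such that:*

*(a) $\left|\frac1N\log Z_\beta-F^*\right|\le\Delta$;*

*(b) $q_\theta(z)\le e^{N(F^*-F(\theta)+\Delta)}\mu_\beta(z)$ for all $z$ and all $\theta$ with $F(\theta)$ finite;*

*(c) $\mathbb E_{\mu_\beta}\,e^{N(F^*-F(\hat\theta(z)))}\le e^{N\Delta}$.*

*Proof.* The number $M$ of count vectors $n$ is at most $(e(1+N/T))^T$. The prior probability $\Pr(n)$ is proportional to $\prod_t c(n_t)$, where $c(k)=\prod_{j=1}^k(1+\frac{\alpha-1}j)$. Since $|\log c(k)|=O(\log(1+k))$, Jensen's inequality gives $\sum_t|\log c(n_t)|=O(Nr)$. Hence every $n$ has $\Pr(n)\ge e^{-\Lambda}$, for some $\Lambda=O(Nr)$.

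We have $\Pr(n)=\binom Nn\Pr(z)$ and $\binom Nn\prod_t\theta_t^{n_t}\le1$ for every $\theta$. Also, $\Pr(z)$ is an average of $\prod_t\theta_t^{n_t}$ over $\theta$, and this product is largest at $\hat\theta$. Thus

$$e^{-\Lambda}\prod_t\theta_t^{n_t}\le\Pr(z)\le\prod_t\hat\theta_t^{\,n_t}.$$

Multiplying by $\prod_i\psi_{iz_i}$ and raising to the power $\beta$ gives

$$\Pr(z,\mathbf w)^\beta\ge e^{NF(\theta)-\beta\Lambda}q_\theta(z),\qquad \sum_{z\text{ with counts }n}\Pr(z,\mathbf w)^\beta\le e^{NF(n/N)} .\tag{1}$$

Summing, we obtain $e^{NF^*-\beta\Lambda}\le Z_\beta\le Me^{NF^*}$. This proves (a) with $N\Delta=\beta\Lambda+\log M$. Combining these bounds on $Z_\beta$ with the first and second inequalities of (1) gives (b) and (c), respectively. □

For $\beta\le1$ the function $F$ is concave. Convex optimization therefore estimates $\frac1N\log Z_\beta$, and approximates $\mu_\beta$ in Kullback–Leibler (KL) divergence per word, to within $\epsilon+O(r)$. For $\beta>1$ concavity is lost, because a topic's contribution grows faster than its share of $\theta$.

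### 2.2 An extremal problem for Poisson processes

Let $\beta>1$, and let $\rho$ be a measure on $(0,\infty)$ with $m(\rho)=\int u\,\rho(du)<\infty$. Define $S_\rho=\sum_j u_j^\beta$, where $\{u_j\}$ is a Poisson process with intensity $\rho$. Since $S_\rho\le(\sum_j u_j)^\beta$, the expectation $\mathbb E\log S_\rho$ is well defined and lies in $[-\infty,\beta\log m(\rho)]$. We set

$$g(\beta)=-\sup_{m(\rho)=1}\mathbb E\log S_\rho .$$

Rescaling the points shows that, for every $m>0$,

$$\sup_{m(\rho)=m}\mathbb E\log S_\rho=\beta\log m-g(\beta).\tag{2}$$

A useful example is $\rho_0(du)=du/u$ on $(0,1)$, which has $m(\rho_0)=1$. Its points are $U_1,\ U_1U_2,\ U_1U_2U_3,\dots$, where the $U_k$ are independent and uniform on $(0,1)$.

We will use two standard identities. Frullani's integral gives, whenever $\mathbb E|\log Y|<\infty$,

$$\mathbb E\log Y=\int_0^\infty\big(e^{-\lambda}-\mathbb Ee^{-\lambda Y}\big)\frac{d\lambda}\lambda .\tag{3}$$

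Campbell's formula gives

$$\mathbb Ee^{-\lambda S_\rho}=e^{-\phi(\lambda)},\qquad \phi(\lambda)=\int\big(1-e^{-\lambda u^\beta}\big)\rho(du).\tag{4}$$

**Theorem 2.** *Let $\gamma$ be Euler's constant. For all $\beta>1$, we have $g(\beta)>0$ and*

$$\beta+\gamma-\beta\log\Gamma(1-1/\beta)\ \le\ g(\beta)\ \le\ \beta-\int_0^1\log(1+u^\beta)\,du .\tag{5}$$

*Moreover,*

$$g(\beta)=\beta-\frac{\pi^2}{12\beta}+O(\beta^{-2})\ \text{ as }\beta\to\infty,\qquad g(1+h)=h\log\frac e{2h}+o(h)\ \text{ as }h\downarrow0 .$$

*Proof.* The upper bound in (5) follows from $S_{\rho_0}\ge U_1^\beta(1+U_2^\beta)$. When bounding $g$ from below we may assume that $\mathbb E\log S_\rho$ is finite, so that (3) applies.

Put $p=1/\beta$ and take $m(\rho)=1/\Gamma(1-p)$. The identity $\int_0^\infty(1-e^{-\lambda x})\lambda^{-1-p}d\lambda=x^p\,\Gamma(1-p)/p$ gives $\int_0^\infty\phi(\lambda)\lambda^{-1-p}d\lambda=\beta$. Tangent lines to the exponential show that

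$$e^{-\phi}\ge1-\lambda^{-p}\phi\quad(\lambda\le1),\qquad e^{-\phi}\ge\lambda^{-p}(1+p\log\lambda-\phi)\quad(\lambda>1).$$

Substituting in (3),

$$\mathbb E\log S_\rho\le\int_0^\infty\big(e^{-\lambda}-\mathbb I[\lambda\le1]\big)\frac{d\lambda}\lambda-\int_1^\infty\frac{1+p\log\lambda}{\lambda^{1+p}}\,d\lambda+\beta=-\gamma-2\beta+\beta .$$

With (2), this proves (5). The expansion at infinity follows from $\log\Gamma(1-p)=\gamma p+\pi^2p^2/12+O(p^3)$ and $\int_0^1\log(1+u^\beta)du=\sum_{k\ge1}\frac{(-1)^{k+1}}{k(k\beta+1)}$.

Now let $\beta=1+h<2$ and $c=1-1/\beta$, and take $m(\rho)=1$. Using the tangent $e^{-\phi}\ge e^{-\lambda}(1+\lambda-\phi)$ in (3), and then $\log(1+x)\le x/\sqrt{1+x}$, we get

$$\mathbb E\log S_\rho\le\int\log(1+u^\beta)\rho(du)-1\le\sup_{x>0}\frac{x^c}{\sqrt{1+x}}-1=(2c)^c(1-2c)^{1/2-c}-1 .$$

The right side is negative and equals $-h\log\frac e{2h}+o(h)$. Positivity of $g$ extends to $\beta\ge2$, because $S_\rho^{1/\beta}$ is an $\ell_\beta$ norm and so $g(\beta)/\beta$ is nondecreasing.

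For the matching upper bound, let $k=1/(2h)$. Take $P\sim\mathrm{Poisson}(k)$ points at $1/k$, together with an independent $\rho_0$-process whose points are multiplied by $h^2$. Then $m(\rho)=1+h^2$. When $P\ge k/2$, use $\log S_\rho\ge-h\log k+\log(P/k)$. Taylor expansion gives

$$\mathbb E[\log(P/k);\,P\ge k/2]=-\tfrac1{2k}+O(k^{-3/2}).$$

The event $P<k/2$ has probability at most $e^{-k/8}$, and there the bound $S_\rho\ge(h^2U_1)^\beta$ limits the loss to $o(h)$. By (2), $g(1+h)\le h\log k+\frac1{2k}+o(h)$, as claimed. □

For example, (5) gives $1.43<g(2)<1.74$ and $9.91<g(10)<9.93$.

## 3 Inference at low temperature (β > 1)

In this section we show that $g(\beta)$ is the optimal error per word, both for sampling and for estimating $\log Z_\beta$.

### 3.1 Polynomial-time inference with error g(β)

Rescale each row of $\psi$ so that $\max_t\psi_{it}=1$. This adds the same known constant to $F$ and to $\frac1N\log Z_\beta$, and leaves $q_\theta$ and $\mu_\beta$ unchanged. Fix a small $\delta\in(0,1)$ and set

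$$\eta=(\delta/T)^\beta,\qquad K=\max\big\{(\delta\eta)^{-1/(\beta-1)},\ \beta^2T/\delta^3\big\}.$$

These choices ensure that

$$\log(1+u^\beta/\eta)\le\delta u\quad\text{for all positive }u\notin[1/K,K].\tag{6}$$

Indeed, the left side is at most $u^\beta/\eta$, which handles $u<1/K$. It is also at most $\beta\log(1+uT/\delta)\le\beta\sqrt{uT/\delta}$, which handles $u>K$.

Let $\mathcal U$ be the set of integer powers of $1+\delta$ in $[1/K,(1+\delta)K]$. We give each topic a random number of lumps of weight, of each size in $\mathcal U$. For intensities $\nu_{tu}\ge0$, let $P_{tu}\sim\mathrm{Poisson}(\nu_{tu})$ be independent, and define

$$Y_i=\eta+\sum_{t\in[T],\,u\in\mathcal U}P_{tu}(u\psi_{it})^\beta,\qquad G(\nu)=\frac1N\sum_i\mathbb E\log Y_i .$$

Let $G^*$ be the maximum of $G$ subject to $\sum_{t,u}u\,\nu_{tu}\le1+\delta$. The algorithm is as follows.

> 1. Find a feasible $\nu$ with $G(\nu)\ge G^*-\delta$.
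> 2. Draw the $P_{tu}$. Set $x_t=\delta/T+\sum_u uP_{tu}$ and $\theta=x/\|x\|_1$.
> 3. Return $z\sim q_\theta$.

Maximizing the expected value of a Poisson rounding directly is an idea of Dughmi et al. [2011], who used it for combinatorial auctions. We first check that the resulting problem is tractable here.

**Lemma 3.** *The function $G$ is concave. Step 1, and evaluation of $G(\nu)$ to within $\delta$, take deterministic polynomial time.*

*Proof.* We have

$$\mathbb Ee^{-\lambda Y_i}=\exp\Big(-\lambda\eta-\sum_{t,u}\nu_{tu}\big(1-e^{-\lambda(u\psi_{it})^\beta}\big)\Big).$$

This is convex in $\nu$, so $G$ is concave by (3).

On the feasible set, $\nu_{tu}\le2K$ and $u\le2K$, so $\mathbb EY_i^2$ is polynomially bounded. The integrand of (3) equals $\mathbb E\int_1^{Y_i}e^{-\lambda y}dy$. Its absolute value is at most $e^{-\lambda\eta}(1+\mathbb EY_i)$, and it is $(1+\mathbb EY_i^2)$-Lipschitz in $\lambda$. A Riemann sum with polynomially many terms therefore evaluates $G$ to any inverse-polynomial accuracy. The same applies to

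$$\frac{\partial G}{\partial\nu_{tu}}=\frac1N\sum_i\Big(\mathbb E\log\big(Y_i+(u\psi_{it})^\beta\big)-\mathbb E\log Y_i\Big),$$

which lies in $[0,\log(1+(2K)^\beta/\eta)]$. The feasible set is a simplex of polynomial diameter, so projected gradient ascent reaches accuracy $\delta$ in polynomially many steps. □

Next, rounding loses almost nothing.

**Lemma 4.** *For every feasible $\nu$, Step 2 satisfies $\mathbb EF(\theta)\ge G(\nu)-2\beta\delta$.*

*Proof.* The map $x\mapsto x^\beta$ is superadditive, so $x_t^\beta\ge\eta+\sum_uP_{tu}u^\beta$. Since $\max_t\psi_{it}=1$, it follows that $\sum_t(x_t\psi_{it})^\beta\ge Y_i$. Normalizing $x$ costs $\beta\,\mathbb E\log\|x\|_1\le\beta\log(1+2\delta)\le 2\beta\delta$. □

The constant $g(\beta)$ enters when we compare the concave program with the original one.

**Lemma 5.** *$G^*\ge F^*-g(\beta)-\delta$.*

*Proof.* Let $\theta^*$ maximize $F$. Take any $\rho$ with $m(\rho)=1$ and $\mathbb E\log S_\rho$ finite. Give topic $t$ an independent $\rho$-process with its points multiplied by $\theta^*_t$, or no points if $\theta^*_t=0$. The sum of all points over all topics has mean 1.

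The sum of the $\beta$th powers of the points of topic $t$ is $(\theta_t^*)^\beta S_t$, where $S_t$ is a copy of $S_\rho$. By concavity of the logarithm, with weights proportional to $(\theta^*_t\psi_{it})^\beta$,

$$\mathbb E\log\Big(\eta+\sum_t(\theta^*_t\psi_{it})^\beta S_t\Big)\ge\log\sum_t(\theta^*_t\psi_{it})^\beta+\mathbb E\log S_\rho .$$

Delete all points outside $[1/K,K]$. By (6), the logarithm on the left decreases by at most

$$\log\Big(1+\sum_{\text{deleted }u}u^\beta/\eta\Big)\le\sum_{\text{deleted }u}\log(1+u^\beta/\eta)\le\delta\sum_{\text{deleted }u}u,$$

which has mean at most $\delta$. Round each remaining point up to the next element of $\mathcal U$. This cannot decrease the logarithm. The resulting counts are independent Poisson variables, and their means form a feasible $\nu$. Averaging over $i$ gives $G(\nu)\ge F^*+\mathbb E\log S_\rho-\delta$. Now take the supremum over $\rho$. □

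Combining the lemmas, we obtain the guarantee.

**Theorem 6.** *Fix $\alpha>0$, $\beta>1$ and $\epsilon>0$.*

*(a) A deterministic polynomial-time algorithm outputs an interval of length $g(\beta)+\epsilon+O(r)$ that contains $\frac1N\log Z_\beta$.*

*(b) A randomized polynomial-time algorithm outputs an assignment whose law $q$ satisfies $\frac1N\mathrm{KL}(q\,\|\,\mu_\beta)\le g(\beta)+\epsilon+O(r)$.*

*Proof.* Take $\delta\le\epsilon/(4+2\beta)$. Lemmas 4 and 5 give

$$G(\nu)-2\beta\delta\le\mathbb EF(\theta)\le F^*\le G(\nu)+g(\beta)+2\delta .$$

Part (a) follows from Lemmas 1(a) and 3. For (b), convexity of the divergence and Lemma 1(b) give

$$\tfrac1N\mathrm{KL}(q\,\|\,\mu_\beta)\le F^*-\mathbb EF(\theta)+\Delta\le g(\beta)+(2+2\beta)\delta+\Delta .$$

Finite precision costs at most another $2\delta$. In Step 2, truncate the Poisson variables at a polynomial bound and draw them with inverse-polynomial error in total variation. Every outcome then has $0\le F^*-F(\theta)=O(\log 2T)$, so the added loss can be made at most $\delta$. In Step 3, round the probabilities for each word down, giving the remainder to the largest one, finely enough that none grows by a factor above $1+\delta$. Since Lemma 1(b) holds pointwise, this adds at most $\delta$ per word. □

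### 3.2 Inference with smaller error is NP-hard

**Theorem 7.** *Fix $\alpha>0$, $\beta>1$ and $0<\epsilon<g(\beta)$. The following hold even on instances with $N\ge T^2$.*

*(a) It is NP-hard to output an interval of length $g(\beta)-\epsilon$ that contains $\frac1N\log Z_\beta$.*

*(b) Unless NP = RP, no polynomial-time sampler guarantees $\frac1N\mathrm{KL}(q\,\|\,\mu_\beta)\le g(\beta)-\epsilon$, and none guarantees total variation distance at most $1/2$ from $\mu_\beta$.*

We reduce from label cover. An instance consists of a simple biregular bipartite graph with sides $A$ and $B$, and a map $\pi_{ab}:[L]\to[R]$ for each edge $ab$. A labeling $\sigma$ satisfies $ab$ if $\pi_{ab}(\sigma(a))=\sigma(b)$. The *value* of the instance is the largest fraction of edges satisfied by any labeling. For every $\delta>0$ there are constants $L,R$ for which it is NP-hard to distinguish value 1 from value at most $\delta$ [Arora et al., 1998; Raz, 1998; for the regular form, Feige, 1998].

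Our construction is a version of the partition systems of Feige [1998]. Write $\partial b$ for the set of neighbors of $b$, and $d_A,d_B$ for the two degrees.

- The dictionary consists of all pairs $(b,\omega)$ with $b\in B$ and $\omega:[R]\to\partial b$. It has $W=|B|\,d_B^{R}$ words.
- There is one topic for each $(a,\ell)\in A\times[L]$. It is uniform on the words $(b,\omega)$ with $a\in\partial b$ and $\omega(\pi_{ab}(\ell))=a$. There are $d_Ad_B^{R-1}=W/|A|$ such words.
- The document contains every dictionary word $T^2$ times.

This instance has polynomial size. With $x=|A|\theta$ and $F_0=-\beta\log W$, we have

$$F(\theta)=F_0+\mathbb E_{b,\omega}\log\sum_{(a,\ell)\text{ containing }(b,\omega)}x_{a\ell}^\beta ,\tag{7}$$

where the word $(b,\omega)$ is uniform. In a covering problem one would only need to consider choices of sets. Here we must control arbitrary weights $x$, which may be spread over many scales.

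**Lemma 8.** *We always have $F^*\le F_0$, with equality if the value is 1. If the value is at most $\delta$, then*

$$F^*\le F_0-g(\beta)+7\beta\delta^{1/5}.$$

*Proof.* The sum in (7) is at most the $\beta$th power of the corresponding sum of the $x_{a\ell}$, and the latter sum has mean 1. Jensen's inequality gives $F^*\le F_0$.

If $\sigma$ satisfies every edge, let $x_{a\ell}=\mathbb I[\ell=\sigma(a)]$. The word $(b,\omega)$ lies in topic $(a,\sigma(a))$ exactly when $a=\omega(\sigma(b))$. Every sum in (7) is then 1, and $F^*=F_0$.

Now suppose that the value is at most $\delta$, and fix any $\theta$. Define

$$x_a=\sum_\ell x_{a\ell},\qquad y_{abj}=\sum_{\ell:\,\pi_{ab}(\ell)=j}x_{a\ell},\qquad Y_{bj}=y_{\omega(j),b,j}.$$

Note that $\mathbb E_ax_a=1$. For fixed $b$ and uniform $\omega$, the variables $Y_{b1},\dots,Y_{bR}$ are independent. Grouping topics by $j=\pi_{ab}(\ell)$ and using superadditivity, the sum in (7) is at most $X_b=\sum_jY_{bj}^\beta$. We bound $\mathbb E\log X_b$ in three steps.

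*Each summand is usually small.* Label $b$ with an index $j(b)$ that maximizes $\mathbb E_\omega\sqrt{Y_{bj}}$, and call this maximum $\kappa_b$. Label $a$ with $\ell$ with probability $x_{a\ell}/x_a$, or arbitrarily if $x_a=0$. The expected fraction of satisfied edges is at least $\mathbb E_{ab}[y_{abj(b)}/x_a]$, where $0/0=0$. This quantity is therefore at most $\delta$. By biregularity and the Cauchy–Schwarz inequality,

$$\mathbb E_b\kappa_b=\mathbb E_{ab}\sqrt{y_{abj(b)}}\le\sqrt{\mathbb E_ax_a\cdot\mathbb E_{ab}[y_{abj(b)}/x_a]}\le\sqrt\delta .\tag{8}$$

*The sum is nearly compound Poisson.* This step adapts the Poisson approximation of Le Cam [1960] to Laplace transforms. Let $\rho_b$ be the sum over $j$ of the laws of the $Y_{bj}$, restricted to $(0,\infty)$. Then $m(\rho_b)=\mathbb E_{a\in\partial b}\,x_a$, so $\mathbb E_b\,m(\rho_b)=1$.

Fix $\lambda>0$. Put $p_j=\mathbb E_\omega(1-e^{-\lambda Y_{bj}^\beta})\in[0,1]$ and $\phi=\sum_jp_j$. By (4), independence, and telescoping the product,

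$$\mathbb Ee^{-\lambda S_{\rho_b}}-\mathbb Ee^{-\lambda X_b}=e^{-\phi}-\prod_j(1-p_j)\le\sum_j\frac{p_j^2}2e^{-(\phi-p_j)}\le\frac e2\,\phi e^{-\phi}\max_jp_j\le\max_jp_j .$$

Let $s=1/(2\beta)$. Since $1-e^{-y}\le y^s$, we have $\max_jp_j\le\lambda^s\kappa_b$. For any $\eta>0$, identity (3) and the bound $\Gamma(s)\le1/s$ now give

$$\mathbb E\log(\eta+X_b)-\mathbb E\log(\eta+S_{\rho_b})\le\kappa_b\int_0^\infty e^{-\lambda\eta}\lambda^{s-1}d\lambda\le2\beta\eta^{-s}\kappa_b .\tag{9}$$

*The offset $\eta$ can be removed.* For $\xi>0$, let $S'=\xi^\beta S_{\rho_0}$ be independent of $S_{\rho_b}$. Pointwise,

$$\log(\eta+S_{\rho_b})\le\log(S_{\rho_b}+S')+\log(1+\eta/S').$$

The sum $S_{\rho_b}+S'$ has the form $S_\rho$ with $m(\rho)=m(\rho_b)+\xi$, so (2) bounds the first term. For the second, use $S'\ge(\xi U_1)^\beta$, $\log(1+y)\le y^s/s$ and $\mathbb EU_1^{-1/2}=2$. The result is

$$\mathbb E\log(\eta+S_{\rho_b})\le\beta\log\big(m(\rho_b)+\xi\big)-g(\beta)+4\beta\eta^s\xi^{-1/2}.\tag{10}$$

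Average (9) and (10) over $b$, and apply (8) and Jensen's inequality. This gives

$$F(\theta)-F_0\le-g(\beta)+\beta\xi+4\beta\eta^s\xi^{-1/2}+2\beta\eta^{-s}\sqrt\delta .$$

Taking $\xi=\delta^{1/5}$ and $\eta^s=\delta^{3/10}$ completes the proof. □

*Proof of Theorem 7.* Write $g=g(\beta)$, and choose $\delta$ with $7\beta\delta^{1/5}\le\epsilon/4$. If some word lies in no topic, then the value is not 1, by Lemma 8, and we reject. Since $N\ge T^2$, we have $\Delta\le\epsilon/4$ once $T$ exceeds a constant. We can ensure this by taking disjoint copies of the label cover instance.

By Lemmas 1(a) and 8, $\frac1N\log Z_\beta\ge F_0-\epsilon/4$ when the value is 1, and $\frac1N\log Z_\beta\le F_0-g+\epsilon/2$ when the value is at most $\delta$. An interval of length $g-\epsilon$ cannot meet both ranges. This proves (a).

For (b), run the sampler and compute $D=F_0-F(\hat\theta(z))\ge0$ to precision $\epsilon/10$. If the value is at most $\delta$, then $D\ge g-\epsilon/4$ always. It therefore suffices to show that, when the value is 1, we have $D<g-\epsilon/2$ with probability bounded away from zero.

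In that case $F^*=F_0$, and Lemma 1(c) gives $\mathbb E_{\mu_\beta}e^{ND}\le e^{N\epsilon/4}$. Under the KL guarantee, the Gibbs variational inequality yields

$$\mathbb E_qD\le\tfrac1N\mathrm{KL}(q\,\|\,\mu_\beta)+\tfrac1N\log\mathbb E_{\mu_\beta}e^{ND}\le g-3\epsilon/4,$$

and Markov's inequality gives the claim. Under the total variation guarantee, use $\mu_\beta(D\ge g-\epsilon/2)\le e^{-N(g-3\epsilon/4)}$. The sampler then has $D<g-\epsilon/2$ with probability at least $1/2-o(1)$. Either guarantee implies NP = RP. □

### 3.3 Rényi entropy is hard to estimate just above order one

The Rényi entropy of order $\beta\ne1$ of the ordinary posterior is

$$H_\beta=\frac1{1-\beta}\log\sum_z\Pr(z\mid\mathbf w)^\beta=\frac{\beta\log Z_1-\log Z_\beta}{\beta-1}.$$

Section 2.1 estimates $\frac1N\log Z_1$ to within $\epsilon+O(r)$, so Theorems 6 and 7 have the following consequence.

**Corollary 9.** *For $\beta<1$, one can locate $H_\beta/N$ in an interval of length $\epsilon+O(r)$ in polynomial time. For $\beta>1$, length $\frac{g(\beta)}{\beta-1}+\epsilon+O(r)$ is achievable in polynomial time, and achieving length $\frac{g(\beta)}{\beta-1}-\epsilon$ is NP-hard.*

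By Theorem 2, this threshold tends to one nat as $\beta\to\infty$. It diverges like $\log\frac e{2(\beta-1)}$ as $\beta\downarrow1$, although it is zero for every $\beta<1$.

## 4 Sampling at high temperature (β < 1)

We now show that, at high enough temperature, neither long documents nor a special algorithm are needed. The tempered version of the collapsed Gibbs sampler [Griffiths and Steyvers, 2004] picks a uniformly random word $i$. It then assigns topic $t$ with probability proportional to $\big(\psi_{it}(n_t^{-i}+\alpha)\big)^\beta$, where $n_t^{-i}$ counts the other words assigned to $t$. Let

$$\beta_0(\alpha)=\min\Big\{1,\ \frac{\log2}{\log(1+1/\alpha)}\Big\},$$

which equals 1 for all $\alpha\ge1$.

**Theorem 10.** *If $\beta<\beta_0(\alpha)$, then for all $N$, $T$ and $\psi$ the spectral gap of this chain is at least $(1-\beta/\beta_0)/N$.*

*Proof.* We use the Bochner method [Boudou et al., 2006], which bounds the square of the generator one pair of coordinates at a time. Let $c_k=(1+\frac1{k+\alpha})^\beta-1$. We first claim that

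$$(k+1)\,c_k\le\beta/\beta_0\quad\text{for all }k\ge0.\tag{11}$$

By Bernoulli's inequality, it is enough to show $\beta_0\,l(k+\alpha)\le l(k+1)$, where $l(x)=\log(1+1/x)$. This is clear for $\alpha\ge1$. For $\alpha<1$, note that $l(x)=\int_0^1\frac{dy}{x+y}$ is log-convex. Hence $l(k+1)/l(k+\alpha)$ is nondecreasing in $k$, and at $k=0$ it equals $\beta_0$.

Let $Q_if=f-\mathbb E[f\mid z_{-i}]$, an orthogonal projection in $L^2(\mu_\beta)$, and let $\mathcal L=\sum_iQ_i$. The transition operator is $I-\mathcal L/N$. It is irreducible because the support of $\mu_\beta$ is a product set.

Fix $i\ne j$ and condition on all other assignments, which have counts $k_t$. The conditional law of $(z_i,z_j)$ is proportional to $(1+C)\,\pi$, where $\pi$ is a product distribution and

$$C(s,t)=\mathbb I[s=t]\,c_{k_t}\ge0.$$

Let $E_i$ and $E_j$ average over the respective coordinates under $\pi$. They commute, so $J=(I-E_i)(I-E_j)$ is an orthogonal projection in $L^2(\pi)$.

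Put $u=Q_if$, $v=Q_jf$, $u'=(1+C)u$ and $v'=(1+C)v$. The definition of $Q_i$ and $Q_j$ gives $E_iu'=E_jv'=0$. Also $J(u-v)=0$, because $u-v$ is a function of $z_i$ minus a function of $z_j$. Therefore

$$\langle u',v'\rangle_\pi=\langle Ju',Jv'\rangle_\pi\ge-\tfrac14\|J(u'-v')\|_\pi^2\ge-\tfrac14\|C(u-v)\|_\pi^2 .$$

Since $C^2\le C(1+C)$, this implies $\mathbb E[(1+C)uv]\ge-\frac14\mathbb E[C(u-v)^2]$ under the conditional law. Rearranging,

$$\mathbb E[uv]\ge-\tfrac14\mathbb E[C(u+v)^2]\ge-\tfrac12\mathbb E[C(u^2+v^2)].$$

Remove the conditioning and sum over ordered pairs $i\ne j$. If the topic of word $i$ holds $n\ge2$ words, exactly $n-1$ indices $j$ have nonzero $C$, each with value $c_{n-2}$. If it holds one word, there are none. By (11),

$$\|\mathcal Lf\|^2=\sum_i\|Q_if\|^2+\sum_{i\ne j}\langle Q_if,Q_jf\rangle\ge\Big(1-\frac\beta{\beta_0}\Big)\sum_i\|Q_if\|^2=\Big(1-\frac\beta{\beta_0}\Big)\langle f,\mathcal Lf\rangle .$$

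Thus every nonzero eigenvalue of $\mathcal L$ is at least $1-\beta/\beta_0$. □

The starting state $z_i=\arg\max_t\psi_{it}$ has probability at least $T^{-N}\big(\alpha/(T\alpha+N)\big)^{\beta N}$. From there, the chain reaches total variation distance $\zeta$ in $O(N^2\log(2NT)+N\log(1/\zeta))$ updates.

At $\beta=1$ and $\alpha\ge1$, one can draw $\theta$ from its log-concave posterior [Lovász and Vempala, 2006; Sontag and Roy, 2011] and then draw $z$ given $\theta$. Together with Theorem 7, this locates the threshold.

**Corollary 11.** *Let $\alpha\ge1$ and assume NP ≠ RP. Then $\mu_\beta$ can be approximately sampled in total variation in polynomial time if and only if $\beta\le1$.*

## 5 Discussion

On long documents, the worst-case cost of annealing in LDA is zero nats per word up to $\beta=1$ and exactly $g(\beta)$ thereafter. The Dirichlet parameter affects only lower-order terms. By Lemma 1(b), some fully factorized distribution always has vanishing error per word, so the whole cost lies in finding such a distribution.

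In related work, the closest result is the one-nat threshold of Cardinal et al. [2008], where each element is credited to a single set. At finite $\beta$ a word draws on all of its topics at once. Barman et al. [2021] prove tight Poisson thresholds for concave coverage problems, also using label cover and partition systems. Their solutions are unweighted, and their constant involves a single Poisson count. Our solutions choose weights as well, which is why an optimization over Poisson processes appears.

Substituting $y_t=\theta_t^\beta$ turns our problem into maximizing a product of nonnegative linear forms over the nonnegative part of the $\ell_{1/\beta}$ ball, which is nonconvex. Lemmas 3–5 and 8 determine the approximability of that problem. For complex linear forms on the Euclidean sphere, the analogous threshold is Euler's constant and is attained by Gaussian rounding [Yuan and Parrilo, 2022; Ebrahimnejad et al., 2024]. The latter paper also passes from an optimization problem to a partition function, as we do through Lemma 1.

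Talwar [2019] exhibits sharp temperature thresholds for sampling in continuous problems built from the hard-core model. Jonasson [2017] proves rapid mixing for a special two-document case of untempered LDA with unknown topics. Recent applications of the Bochner method to spin systems include Göbel et al. [2026] and Chen and Liu [2026].

Several questions remain. We have no closed form for $g$, and the exponent in our running-time bound grows as $\beta\downarrow1$. The term $O(r)$ matters when there are as many topics as words, and it would be interesting to know whether it can be removed for $\alpha\ge1$. Finally, for $\alpha<1$ we have shown that sampling in total variation is easy below $\beta_0(\alpha)$ and hard above 1, but we have not determined its complexity in between.

## References

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3):501–555, 1998.

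S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. In *Proc. STACS*, 2021. arXiv:2010.00970.

D. M. Blei, A. Y. Ng, and M. I. Jordan. Latent Dirichlet allocation. *J. Mach. Learn. Res.*, 3:993–1022, 2003.

A.-S. Boudou, P. Caputo, P. Dai Pra, and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.*, 232(1):222–258, 2006.

J. Cardinal, S. Fiorini, and G. Joret. Tight results on minimum entropy set cover. *Algorithmica*, 51(1):49–60, 2008.

X. Chen and K. Liu. A spectral local-to-global principle for spin systems on graphs with girth at least five. arXiv:2608.25491, 2026.

S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. In *Proc. STOC*, 2011.

F. Ebrahimnejad, A. Nagda, and S. Oveis Gharan. On approximability of the permanent of PSD matrices. arXiv:2404.10959, 2024.

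U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4):634–652, 1998.

S. Geman and D. Geman. Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE Trans. Pattern Anal. Mach. Intell.*, 6(6):721–741, 1984.

A. Göbel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins, and L. Schiller. A simple proof of rapid mixing on random regular graphs beyond uniqueness. arXiv:2606.27545, 2026.

T. L. Griffiths and M. Steyvers. Finding scientific topics. *Proc. Natl. Acad. Sci. USA*, 101(Suppl 1):5228–5235, 2004.

E. Halperin and R. M. Karp. The minimum-entropy set cover problem. *Theor. Comput. Sci.*, 348(2):240–250, 2005.

J. Jonasson. Fast mixing for latent Dirichlet allocation. arXiv:1701.02960, 2017.

L. Le Cam. An approximation theorem for the Poisson binomial distribution. *Pacific J. Math.*, 10(4):1181–1197, 1960.

L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In *Proc. FOCS*, pages 57–68, 2006.

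S. Mandt, J. McInerney, F. Abrol, R. Ranganath, and D. Blei. Variational tempering. In *Proc. AISTATS*, 2016. arXiv:1411.1810.

R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3):763–803, 1998.

D. Sontag and D. M. Roy. Complexity of inference in latent Dirichlet allocation. In *Adv. in Neural Inform. Processing Syst. 24*, 2011.

K. Talwar. Computational separations between sampling and optimization. In *Adv. in Neural Inform. Processing Syst. 32*, 2019. arXiv:1911.02074.

N. Ueda and R. Nakano. Deterministic annealing EM algorithm. *Neural Networks*, 11(2):271–282, 1998.

C. Yuan and P. A. Parrilo. Maximizing products of linear forms, and the permanent of positive semidefinite matrices. *Math. Program.*, 193:499–510, 2022.
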